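# On Generalization of Adversarial Imitation Learning with an Inexact Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) can improve on behavioral cloning (BC) when the transitions are known, or are learned well enough to evaluate every policy to the target accuracy. We determine how accurate the transition model has to be. Consider a tabular MDP with $S$ states and horizon $H$. The learner has $m$ trajectories of a deterministic expert and a simulator with one-step KL error at most $\eta^2\le 1$, and it cannot access the real environment. For $m\ge SH$, we prove that the minimax imitation gap under the worst-case reward is

$$\widetilde\Theta\Big(\frac{SH^2}{m}\Big(\eta+\frac1{\sqrt H}\Big)\Big),$$

and we also determine it for every smaller $m$. The model error therefore *multiplies* the error of BC, whereas it is additive in earlier guarantees. In particular, one-step KL error $1/H$ is as good as exact knowledge of the transitions, at every target accuracy. Such a simulator can misjudge policy values by $\Omega(H)$, and it can make vanilla AIL fail with infinitely many demonstrations. Our algorithm does not need to know $\eta$. It is not computationally efficient.

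## 1 Introduction

BC copies the demonstrated actions, and its mistakes on states absent from the data compound over the episode [Ross and Bagnell, 2010]. AIL [Syed and Schapire, 2007; Ho and Ermon, 2016] uses the transitions to choose actions whose consequences resemble those of the expert. Xu et al. [2021] studied when this leads to better generalization.

The worst-case theory has two endpoints [Rajaraman et al., 2020]. With no information about the transitions, a gap $\varepsilon$ requires $\Theta(SH^2/\varepsilon)$ expert trajectories, and BC is optimal. With exact transitions, $O(SH^{3/2}/\varepsilon)$ trajectories suffice. Physics engines and learned world models lie between these endpoints, and their errors do not shrink when more demonstrations arrive. This raises the following question.

> **How accurate must a simulator be for AIL to generalize better than BC?**

### 1.1 Problem Formulation

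The learner receives $m$ expert trajectories from an MDP with unknown transitions $P$, together with a transition model $\widehat P$. It outputs a policy, which is evaluated under $P$. We call the simulator $\widehat P$ **$\eta$-accurate** if

$$\mathrm{KL}\big(P_h(\cdot|s,a)\,\big\|\,\widehat P_h(\cdot|s,a)\big)\le\eta^2\qquad\text{for all }h,s,a.$$

Simulated rollouts then stay statistically close to real ones for about $1/\eta^2$ steps.

Xu et al. [2021, Proposition 4] bound the gap of AIL run inside a model by

$$2\varepsilon_{\rm EST}+2\varepsilon_{\rm RFE}+\varepsilon_{\rm AIL}.\tag{1}$$

The three terms are the error in estimating the expert's state-action distribution, the model's largest policy evaluation error, and the optimization error. For an $\eta$-accurate simulator, the middle term can be of order $\min\{H,\eta H^{3/2}\}$. Thus (1) asks for $\eta^2\lesssim\varepsilon^2/H^3$, and for a fixed simulator it does not vanish as $m$ grows.

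**Challenges.** The learner never observes a real rollout of its own policy. The demonstrations cannot repair the model, because the decisions that matter occur at states visited rarely or never. Even when $\eta$ is tiny, the signs of the model errors hold order $SH$ bits, as many as the expert policy itself. A union bound over these sign patterns therefore returns the rate of BC.

### 1.2 Our Contributions

Throughout, let

$$N=\min\{m,SH\},\qquad \varepsilon_\star=H\min\Big\{1,\ \frac{\sqrt{NS(1+H\eta^2)}}{m}\Big\}.\tag{2}$$

First, we give an algorithm, Scenario-AIL, whose expected gap is at most $45\varepsilon_\star$ for every reward (Theorem 1). Up to logarithmic factors, the same bound holds with high probability for all rewards simultaneously. With an arbitrarily bad simulator, the algorithm retains the worst-case guarantee of BC.

Second, we prove matching lower bounds for all algorithms (Theorem 2). Under the worst-case reward, $\varepsilon_\star$ is the minimax rate up to logarithms for every $m$ and every $\eta\in[0,1]$. For $\eta\ge H^{-1/2}$, it is also the minimax expected gap for a fixed reward, up to a universal constant, even when the expert is optimal.

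**Table 1.** Expert trajectories that suffice for expected gap $\varepsilon\le1$.

| Method | Required one-step KL error | Sample complexity |
|---|---|---|
| BC [Rajaraman et al., 2020] | no simulator | $O(SH^2/\varepsilon)$ |
| Vanilla AIL via (1) [Xu et al., 2021] | $O(\varepsilon^2/H^3)$ | $O(SH^2/\varepsilon^2)$ |
| MIMIC-MD [Rajaraman et al., 2020] | $0$ | $O(SH^{3/2}/\varepsilon)$ |
| Scenario-AIL | any $\eta^2\le1$ | $O(S(H^{3/2}+\eta H^2)/\varepsilon)$ |

A simulator that is reliable for $K=1/\eta^2\le H$ steps thus saves a factor $\sqrt K$ in demonstrations over BC. When the target gap is a small constant fraction of $H$, formula (2) shows that it saves a factor $K$.

### 1.3 Related Work

Rajaraman et al. [2021] proved that the factor $H^{3/2}$ is necessary with exact transitions. Xu et al. [2021, 2023] attained it with unknown transitions by interacting with the real environment, and Swamy et al. [2022] attained it by replaying actions in an exact simulator. Li et al. [2025] analyze model-based AIL with real interaction and a realizable model class. Foster et al. [2024] show that BC is worst-case optimal over general policy classes, so a separation needs structure, such as the non-stationary tabular structure used here.

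Chang et al. [2021] study imitation in a model learned offline, and Viano et al. [2021] study inverse reinforcement learning under mismatched dynamics. In both, the model error contributes a term that more demonstrations do not remove. Abbeel et al. [2006] correct an inaccurate model using real trials of the learner's policy. Bhamidipaty et al. [2026] show that accurate models can still reverse the ranking of policies. We know of no earlier bound that improves on the rate of BC as $m\to\infty$ for a fixed inexact simulator.

Our proof combines several known ideas:

- Writing an MDP as an average of deterministic scenarios comes from Ng and Jordan [2000], and learning a cheaper surrogate for the environment is in the spirit of Russo and Van Roy [2022].
- Multiplicative weights on rewards come from Syed and Schapire [2007], soft values from Ziebart et al. [2008], and pessimistic termination from Kidambi et al. [2020].
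- The policy step is a form of defensive forecasting [Vovk et al., 2005]. The weight update retains interim gains, as in Dawid et al. [2011].

## 2 Preliminary

**Episodic Markov Decision Process.** The MDP has state space $\mathcal S$ of size $S$, action space $\mathcal A$ of size $A$, horizon $H$, initial distribution $\rho$, and transitions $P_1,\dots,P_{H-1}$. A *history* at step $h$ is $x_h=(s_1,a_1,\dots,s_h)$. A policy maps histories to distributions over actions. Drawing one of several policies at the start of the episode also defines a policy.

Let $d_h^\pi(s,a)$ be the state-action distribution of $\pi$ under the true transitions. For a reward with $r_h(s,a)\in[0,1]$, the value of $\pi$ is $V_r^\pi=\sum_{h,s,a}d^\pi_h(s,a)r_h(s,a)$.

**Imitation Learning.** The expert $\pi^{\rm E}$ is deterministic and Markov, and plays $\pi_h^{\rm E}(s)$. It need not be optimal. The data are independent expert trajectories $\tau^1,\dots,\tau^m$. Our algorithm knows neither $\rho$ nor $r$.

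We use two criteria. The first is the expected gap $V_r^{\pi^{\rm E}}-\mathbb E V_r^{\pi}$ for a fixed reward. The second is the gap under the worst-case reward,

$$\operatorname{Gap}(\pi)=\max_r\big(V_r^{\pi^{\rm E}}-V_r^\pi\big)=\sum_{h=1}^H\mathrm{TV}\big(d_h^{\pi^{\rm E}},d_h^\pi\big).$$

**Notation.** Logarithms are natural unless a base is shown, and $C,c_0>0$ are universal constants. A *scenario* $\omega$ assigns a next state $\omega_h(s,a)$ to every $(h,s,a)$ with $h<H$. For transitions $P'$, let $P'^{\otimes}$ be the law of a scenario with independent entries $\omega_h(s,a)\sim P'_h(\cdot|s,a)$.

## 3 Generalization with an Inexact Simulator

### 3.1 When Does a Simulator Mislead AIL?

Vanilla AIL minimizes the summed $\ell_1$ distance between the simulated state-action distributions of the learner and the empirical ones of the expert. For this method, the model error term in (1) cannot be dropped.

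**Example 1.** Let $H\ge3$. There are two states, *alive* and *fallen*. The agent starts alive and earns reward 1 while alive, and the fallen state is absorbing. Action *jump* always causes a fall. Action *walk* causes a fall with probability $2/H$ in reality and $1/H$ in the simulator. Bounding KL by $\chi^2$ gives $\eta^2\le1/(H-1)$. The expert always walks, so it is alive at step $h$ with probability $e_h=(1-2/H)^{h-1}$.

Give vanilla AIL the exact expert distributions. Jumping with probability $1/(H-1)$ while alive reproduces the expert's state distributions in the simulator, and has loss at most $2H/(H-1)\le3$. Hence the simulated survival probabilities $\hat e_h$ of any minimizer satisfy $\sum_h|\hat e_h-e_h|\le3$.

Its real survival probabilities are $\kappa^{h-1}\hat e_h$, where $\kappa=(H-2)/(H-1)$. Its gap is therefore at least

$$\sum_{h=1}^He_h(1-\kappa^{h-1})-3=(1+o(1))\,H\int_0^1(e^{-2u}-e^{-3u})\,du,$$

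which exceeds $H/10$ for large $H$.

Forcing agreement with the demonstrated actions repairs this example, but by itself guarantees only the rate of BC. We show next that a simulator of this quality supports the full rate of exact transitions.

### 3.2 When Does a Simulator Help AIL?

We let the adversary choose a scenario as well as a reward. It then compares the expert's action with the learner's action inside that one scenario.

**Discriminators.** A discriminator is a tuple $k=(\omega,j,t,G)$. Here $\omega$ is a scenario, $j\in\{0,\dots,\lceil\log_2H\rceil\}$ is a guess of the simulator's accuracy, $t\in[H]$ is a step, and $G\subseteq\mathcal S$ is a target set. Its initial weight is

$$w_1(k)=\widehat P^{\otimes}(\omega)\,2^{-(j+1)}\,H^{-1}\,2^{-S},$$

so that $\sum_kw_1(k)\le1$. Its parameters are

$$c_j=\min\{1,2^j/H\},\qquad\lambda_j=\min\big\{1,\sqrt{2^jS/N}\big\},\qquad F_j(v)=2-e^{-\lambda_jv}.$$

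**Soft values.** The algorithm reads one demonstration per round. In round $i$, a pair $(h,s)$ is *known* if it occurs in $\tau^1,\dots,\tau^{i-1}$, and *new* otherwise. A history $x_h$ is known or new according to $(h,s_h)$. Let $\Pi_i$ be the set of policies that play the recorded expert action at every known history.

For $\pi\in\Pi_i$ and a discriminator $k$, put $R(x_t)=\mathbf 1\{s_t\in G\text{ and }x_t\text{ is known}\}$. Define $Z=Z^{k,\pi}$ by $Z(x_t)=F_j(R(x_t))$ and, for $h<t$,

$$
\begin{aligned}
Z(x_h,a)&=\begin{cases}Z\big(x_h,a,\omega_h(s_h,a)\big)&\text{if $x_h$ is known},\\ (1-c_j)\,Z\big(x_h,a,\omega_h(s_h,a)\big)+c_j/2&\text{if $x_h$ is new},\end{cases}\\
Z(x_h)&=\sum_a\pi(a|x_h)Z(x_h,a).
\end{aligned}\tag{3}
$$

All these numbers lie in $[1/2,2]$. The second case of (3) penalizes visits to new states. Let $L^k(x_h,a)=Z(x_h,a)/Z(x_h)$ for $h<t$, and $L^k(x_h,a)=1$ for $h\ge t$. Along a trajectory $\tau$, the discriminator's payoff after $h$ steps is

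$$\phi_h^k(\tau)=\prod_{l\le h}L^k(x_l,a_l),\qquad \phi_0^k=1.$$

The payoff grows when the discriminator prefers the actions in $\tau$ to those of $\pi$. The learner can prevent the discriminators from gaining in total.

**Lemma 1.** *For any nonnegative weights $w$, there is $\pi\in\Pi_i$ such that*

$$\sum_kw(k)\phi_h^k(\tau)\le\sum_kw(k)\tag{4}$$

*for every $h$ and every trajectory $\tau$ that takes the recorded action at each known pair.*

> **Algorithm 1: Scenario-AIL**
>
> **Input:** demonstrations $\tau^1,\dots,\tau^m$ and simulator $\widehat P$.
>
> For $i=1,\dots,m$:
>
> 1. Using only the earlier demonstrations, choose $\pi^i\in\Pi_i$ satisfying (4) for $w=w_i$.
> 2. With the payoffs defined by $\pi^i$, set $w_{i+1}(k)=w_i(k)\psi_i(k)$, where
> $$\psi_i(k)=\frac{1+\phi_H^k(\tau^i)}2+\frac1{mH}\sum_{h=1}^H\phi_h^k(\tau^i).$$
>
> **Output:** the policy $\bar\pi$ that follows a uniformly drawn $\pi^i$ for the whole episode.

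**Theorem 1 (Imitation Gap of Scenario-AIL).** *For every tabular MDP, deterministic expert and $\eta$-accurate simulator, the following hold.*

*(a) For every reward $r$, $\;V_r^{\pi^{\rm E}}-\mathbb EV_r^{\bar\pi}\le45\,\varepsilon_\star$.*

*(b) For $\delta\in(0,1)$, with probability at least $1-\delta$, $\;\operatorname{Gap}(\bar\pi)\le C\log(2mH)\log(3H/\delta)\,\varepsilon_\star$.*

*(c) With no assumption on the simulator, $\;\mathbb E\operatorname{Gap}(\bar\pi)\le\min\{H,SH^2/m\}$.*

**Remark 1.** Three facts drive the proof.

- The adversary does not have to identify $P$. It only has to compete with a *distribution* of scenarios that is correct on the expert's actions. This distribution is within $SH\eta^2$ nats of the prior, and choosing $G$ costs $O(S)$ more.
- Under this distribution, the scenario's next state and the demonstrated next state have the same law. The expected log-payoff therefore telescopes to the *real* value gap, although no real rollout of the learner is observed.
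- The second-order loss arises only on demonstrations that contain a new pair. There are at most $N$ of them.

The total gap at a step, summed over rounds, is then of order $S(1+H\eta^2)/\lambda+\lambda N$. Optimizing $\lambda$ gives (2).

### 3.3 Can Any Method Do Better?

**Theorem 2 (Lower Bound).** *Let $S\ge4$, $A\ge2$, $H\ge2$ and $m\ge1$. Consider any randomized algorithm that maps the demonstrations and the simulator to a policy $\pi$.*

*(a) If $H^{-1/2}\le\eta\le1$, there is an instance with an $\eta$-accurate simulator, and a reward $r$ for which the expert is optimal, such that $V_r^{\pi^{\rm E}}-\mathbb EV_r^\pi\ge c_0\varepsilon_\star$. This holds even if the algorithm knows $\rho$ and $r$.*

*(b) If $0\le\eta\le1$, there is an instance with an $\eta$-accurate simulator such that $\mathbb E\operatorname{Gap}(\pi)\ge c_0\varepsilon_\star$.*

Take $\delta=1/(2m)$ in Theorem 1(b) and note that $\varepsilon_\star\ge H/m$. Together with Theorem 2(b), this shows that the minimax value of $\mathbb E\operatorname{Gap}$ is $\widetilde\Theta(\varepsilon_\star)$. In particular, $\eta^2=1/H$ is the threshold, up to logarithms, beyond which a simulator stops being as useful as the true transitions.

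## 4 Beyond a Single KL-Accurate Simulator

One often has many candidate simulators, obtained for example by varying physical parameters. Exponentially many of them can be used at no cost in the rate.

**Corollary 1.** *Suppose at least one of $M$ given simulators is $\eta$-accurate. In $w_1$, replace $\widehat P^\otimes$ by the average of their $M$ scenario laws. Then Theorem 1 holds, up to constants, with $1+H\eta^2$ in (2) replaced by $1+H\eta^2+(\log M)/S$.*

The KL condition excludes a simulator that gives probability zero to a possible transition. Smoothing removes this restriction. Write $D^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$ for the squared Hellinger distance.

**Corollary 2.** *If accuracy is defined by $D^2(P_h(\cdot|s,a),\widehat P_h(\cdot|s,a))\le\eta^2\le1$, the minimax value of $\mathbb E\operatorname{Gap}$ is still $\widetilde\Theta(\varepsilon_\star)$. In particular, the rate of exact transitions is attainable, up to logarithms, from either of the following:*

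- *a simulator with one-step total variation error $1/H$;*
- *$\widetilde O(S^2AH^2)$ one-step samples from a generative model, drawn before seeing any demonstration.*

The second budget has no polynomial dependence on $1/\varepsilon$. It does require sampling from arbitrary state-action pairs, which is stronger than the episodic access used by Xu et al. [2021].

## 5 Conclusion

We determined the minimax imitation gap across the range between unknown and exactly known transitions. The advantage of AIL over BC survives model errors that make the simulator useless for policy evaluation.

Three questions remain open. Scenario-AIL keeps exponentially many weights and outputs a history-dependent policy, and we do not know whether an efficient algorithm has the same rate. For a fixed reward in expectation and $\eta\ll H^{-1/2}$, our bound matches that of MIMIC-MD with exact transitions, but we do not claim that it is tight. Finally, we have not determined the exact rate under total variation error much larger than $1/H$.

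# Appendix

## A Proof of Results in Section 3.2

### A.1 Proof of Lemma 1

For a new history $x$ at step $h$, define

$$J_\pi(x,a)=\sum_kw(k)\,\phi^k_{h-1}(x)\,\big(L^k(x,a)-1\big).$$

The values $Z$ are polynomials in $\pi$ and are at least $1/2$, so $J_\pi$ is continuous in $\pi$. By (3), $\sum_a\pi(a|x)J_\pi(x,a)=0$.

Following Nash [1951], consider the map

$$\pi(a|x)\longmapsto\frac{\pi(a|x)+J_\pi(x,a)_+}{1+\sum_{a'}J_\pi(x,a')_+}$$

on the product of the simplices at new histories. Brouwer's theorem gives a fixed point, at which

$$J_\pi(x,a)_+=\pi(a|x)\sum_{a'}J_\pi(x,a')_+ .$$

If the last sum were positive, $J_\pi(x,\cdot)$ would be positive on the support of $\pi(\cdot|x)$, which contradicts its zero mean. Hence $J_\pi\le0$.

Now take $\tau$ as in the lemma. At a new history, $\sum_kw(k)\phi_h^k$ changes by $J_\pi(x_h,a_h)\le0$. At a known history, $\pi$ plays $a_h$ with probability one, so $L^k(x_h,a_h)=1$ for every $k$. This proves (4). ∎

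### A.2 Setup and Proof of Theorem 1(c)

Let $\mathbb E_i$ denote expectation given $\tau^1,\dots,\tau^{i-1}$. Under this conditioning, define:

- $p_i$, the probability that $\tau^i$ contains a new pair;
- $q_{i,t}$, the probability that its pair at step $t$ is new;
- $n_i=\sum_tq_{i,t}$.

Each pair is new in at most one demonstration that contains it. Therefore

$$\mathbb E\sum_iq_{i,t}\le S,\qquad\mathbb E\sum_in_i\le SH,\qquad\mathbb E\sum_ip_i\le N.\tag{5}$$

The policies $\pi^i$ and $\pi^{\rm E}$ can be coupled until the first new history, so $\operatorname{Gap}(\pi^i)\le Hp_i$. By convexity,

$$\operatorname{Gap}(\bar\pi)\le\frac Hm\sum_ip_i.\tag{6}$$

Together with (5), this proves part (c).

We also need a high-probability form of (5). An indicator $I$ with conditional mean $q$ satisfies $\mathbb E_ie^{q/2-I}\le1$. Put $\ell=\log(3H/\delta)\ge1$. By Markov's inequality and a union bound, with probability at least $1-2\delta/3$,

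$$\sum_iq_{i,t}\le2(S+\ell)\le4S\ell\quad\text{for all }t,\qquad\sum_ip_i\le2(N+\ell)\le4N\ell.\tag{7}$$

Let $j\ge0$ be the least integer with $2^j\ge2H\eta^2$, and set

$$\Gamma=2^jS\le4S(1+H\eta^2).$$

If $\Gamma\ge N$, then $N\le\sqrt{N\Gamma}$, and parts (a) and (b) follow from (5)–(7) and $\operatorname{Gap}\le H$.

Assume from now on that $\Gamma<N$. Then $2^j<H$, so $j$ is one of the algorithm's guesses. Dropping the index $j$, we have

$$c=\frac{\Gamma}{SH}\ge2\eta^2,\qquad\lambda=\sqrt{\Gamma/N}<1,\qquad F(v)=2-e^{-\lambda v}.$$

Let $\beta=\log F(1)$. The function $\lambda\mapsto\log(2-e^{-\lambda})$ is increasing and concave, vanishes at $0$, and lies between $0.48$ and $0.5$ at $1$. Also, $\log F(0)=0$ and $(\log F)''\ge-2\lambda^2$ on $[0,1]$. These facts give

$$\frac{2\lambda}5\le\beta\le\frac12,\qquad\log F(v)\le\beta v+\frac{\lambda^2}4\quad(0\le v\le1).\tag{8}$$

Let $P^\circ$ equal $P$ on the expert's pairs $(s,\pi^{\rm E}_h(s))$ and equal $\widehat P$ on all other pairs. Put $\nu=(P^\circ)^\otimes$. Then

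$$\mathrm{KL}(\nu\|\widehat P^\otimes)\le SH\eta^2\le\Gamma/2.$$

The law $\nu$ is used only in the analysis. The expectation $\mathbb E_\nu$ averages over $\omega$, with the data and the policies held fixed. Define

$$Y_i(t,G)=\mathbb E_\nu\log\psi_i(\omega,j,t,G),\qquad\Delta_i(t,G)=\sum_{s\in G}\big(d_t^{\pi^{\rm E}}-d_t^{\pi^i}\big)\big(s,\pi_t^{\rm E}(s)\big).$$

Since $d^{\pi^{\rm E}}_t$ is supported on the expert's pairs,

$$\operatorname{Gap}(\bar\pi)=\frac1m\sum_t\max_{G}\sum_i\Delta_i(t,G).\tag{9}$$

We bound the sum of the $Y_i$ from above, and then bound each $Y_i$ from below in terms of $\Delta_i$.

### A.3 The Discriminators Gain Little

**Lemma 2.** *For every realization of the data and all sets $G_1,\dots,G_H$,*

$$\frac1H\sum_{t=1}^H\sum_{i=1}^mY_i(t,G_t)\le3\Gamma.$$

*Proof.* By (4), the total weight grows by a factor of at most $1+1/m$ in each round. Hence $\sum_kw_{m+1}(k)\le e$.

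Let $\mu$ be the law of $(\omega,j,t,G_t)$ when $\omega\sim\nu$ and $t$ is uniform and independent of $\omega$. Jensen's inequality gives $\mathbb E_\mu\log(w_{m+1}/\mu)\le1$. The left side of the claim equals $\mathbb E_\mu\log(w_{m+1}/w_1)$, so it is at most

$$1+\mathbb E_\mu\log\frac{\mu}{w_1}=1+\mathrm{KL}(\nu\|\widehat P^\otimes)+(j+1+S)\log2\le3\Gamma.$$

The last step uses that $1$, $j+1$ and $S$ are each at most $\Gamma$. ∎

### A.4 A Real Gap Makes the Discriminators Gain

Fix a round $i$, the earlier demonstrations, and a pair $(t,G)$. Let $Z$ be given by (3) for the policy $\pi^i$ and the discriminator $(\omega,j,t,G)$. Put

$$U(x)=\mathbb E_\nu\log Z(x),\qquad U(x,a)=\mathbb E_\nu\log Z(x,a).$$

Both are at most $\log2$ in absolute value. Inside $\mathbb E_i$, the symbols $x_h,a_h$ refer to the demonstration $\tau^i$.

**Lemma 3.** *(i) Let $x$ be a history at step $h<t$ ending in $s$, and let $a=\pi_h^{\rm E}(s)$. Then*

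$$U(x,a)\ge\sum_{s'}P_h(s'|s,a)\,U(x,a,s')-2c\,\mathbf 1\{x\text{ is new}\}.$$

*If $x$ is known, equality holds and $U(x)=U(x,a)$.*

*(ii)* $\ \mathbb E_i[U(x_t)-U(x_1)]\ge\beta\big(\Delta_i(t,G)-q_{i,t}\big)-\lambda^2p_i/4$.

*Proof.* For each fixed $s'$, the value $Z(x,a,s')$ depends on $\omega$ only through its steps after $h$. These are independent of $\omega_h(s,a)$, whose law is $P^\circ_h(\cdot|s,a)$. For the expert's action this law is $P_h(\cdot|s,a)$, which proves (i) at known histories. At new histories we use in addition that, for $z\le2$,

$$\log\big((1-c)z+c/2\big)\ge(1-c)\log z-c\log2\ge\log z-2c.$$

For (ii), let $v(x)\in[0,1]$ be the expectation of $R(x_t)$ when $\pi^i$ is run from the history $x$ under the *true* transitions. We claim that

$$\mathbb E_\nu Z(x)\le F(v(x))\quad\text{for every history $x$ at a step }h\le t.\tag{10}$$

We argue by backward induction. At step $t$, (10) is an equality. At a known history, the action played is the expert's, so $P^\circ=P$ there, and the induction step follows from the concavity of $F$.

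At a new history, fix any action $a$ and put $\bar v=\sum_{s'}P_h(s'|s,a)v(x,a,s')$. The Donsker–Varadhan inequality states that $\mathbb E_pf\le\mathrm{KL}(p\|p')+\log\mathbb E_{p'}e^f$. With $f=-\lambda v$, it gives

$$\sum_{s'}P^\circ_h(s'|s,a)\,e^{-\lambda v(x,a,s')}\ge e^{-\lambda\bar v-\eta^2}\ge e^{-\lambda\bar v}-\eta^2.$$

Using the induction hypothesis, $F\ge1$ and $c\ge2\eta^2$, we obtain

$$\mathbb E_\nu Z(x,a)\le(1-c)\big(F(\bar v)+\eta^2\big)+c/2\le F(\bar v)+\eta^2-c/2\le F(\bar v).$$

Averaging over $a\sim\pi^i(\cdot|x)$ and using the concavity of $F$ proves (10).

By Jensen's inequality, (10) and (8), we have $U-\beta v\le\lambda^2/4$ at every history. At step $t$ we have $U=\beta R=\beta v$, because $R\in\{0,1\}$.

Stop the demonstration at its first new history, or at step $t$ if that comes first. Before this time $\pi^i$ agrees with the expert, so $v$ is a martingale along the demonstration. By (i), so is $U$. The stop occurs before step $t$ with probability at most $p_i$. Therefore

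$$\mathbb E_iU(x_1)\le\beta\,\mathbb E_iv(x_1)+\lambda^2p_i/4.$$

Finally, $R$ counts only known states, where $\pi^i$ plays the expert's action. Thus

$$\mathbb E_iv(x_1)\le\sum_{s\in G}d_t^{\pi^i}(s,\pi_t^{\rm E}(s)),\qquad\mathbb E_iR(x_t)\ge\sum_{s\in G}d_t^{\pi^{\rm E}}(s,\pi_t^{\rm E}(s))-q_{i,t}.$$

Combining these bounds with $U(x_t)=\beta R(x_t)$ proves (ii). ∎

Set $\Lambda=6+4\log(mH)$ and $\theta=1/(10(\Lambda+4))$. Define

$$b_i(t,G)=\beta\big(\Delta_i(t,G)-q_{i,t}\big)-\lambda^2p_i/4-2cn_i.\tag{11}$$

This quantity is determined by the first $i-1$ demonstrations.

**Lemma 4.** *We have $\mathbb E_ie^{-\theta Y_i(t,G)}\le e^{-\theta b_i(t,G)/2}$. In particular, $\mathbb E_iY_i(t,G)\ge b_i(t,G)/2$.*

*Proof.* We omit the arguments $(t,G)$. For $0\le h<t$, let

$$X_h=\mathbb E_\nu\log\phi_h=\sum_{l\le h}\big(U(x_l,a_l)-U(x_l)\big).$$

Its increments are at most $2$ in absolute value. Let $T$ be the first $h$ with $X_h\ge\Lambda$, and let $T=t-1$ if there is none. Define

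$$\mathcal E=\{X_T\ge\Lambda\},\qquad \xi=X_T+2\cdot\mathbf 1_{\mathcal E}.$$

*Step 1: $\mathbb E_i\xi\ge b_i$.* Rearranging the sum gives

$$X_T=U(x_{T+1})-U(x_1)+\sum_{h\le T}\big(U(x_h,a_h)-U(x_{h+1})\big).$$

The event $\{h\le T\}$ is determined by $x_h$. By Lemma 3(i), the last sum therefore has expectation at least $-2cn_i$.

Moreover, $U(x_{T+1})+2\cdot\mathbf 1_{\mathcal E}\ge U(x_t)$. Indeed, $T+1=t$ outside $\mathcal E$, and $|U|\le\log2$ everywhere. Lemma 3(ii) now gives $\mathbb E_i\xi\ge b_i$.

*Step 2: $e^{-\theta Y_i}\le1-\theta\xi/2$.* On $\mathcal E$ we have $T\ge1$ and $\Lambda+2\le\xi\le\Lambda+4$. Since $\psi_i\ge\phi_T/(mH)$,

$$Y_i\ge\xi-2-\log(mH)\ge3\xi/4.$$

As $0\le\theta\xi\le1/10$, it follows that $e^{-\theta Y_i}\le e^{-3\theta\xi/4}\le1-\theta\xi/2$.

Outside $\mathcal E$ we have $\xi=\mathbb E_\nu\log\phi_H<\Lambda$. The function $u\mapsto\log((1+e^u)/2)$ is convex, so Jensen's inequality gives

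$$Y_i\ge y:=\log\frac{1+e^\xi}2=\frac\xi2+\log\cosh\frac\xi2.$$

Here $|y|\le\min\{|\xi|,\Lambda\}$. Consequently

$$\theta y^2\le\tfrac1{10}\min\{\xi^2,|\xi|\}\le\log\cosh(\xi/2).$$

For $|\xi|\le1$, the last inequality follows from $\log\cosh u\ge u^2/2-u^4/12$. It extends to $|\xi|\ge1$ by convexity. Since $|\theta y|\le1$,

$$e^{-\theta Y_i}\le1-\theta y+\theta^2y^2\le1-\theta\xi/2.$$

The two steps give $\mathbb E_ie^{-\theta Y_i}\le1-\theta b_i/2\le e^{-\theta b_i/2}$. The second claim follows by Jensen's inequality. ∎

### A.5 Proof of Theorem 1(a) and (b)

For any sets $G_1,\dots,G_H$, summing (11) gives

$$\frac\beta H\sum_{i,t}\Delta_i(t,G_t)=\frac1H\sum_{i,t}b_i(t,G_t)+\Big(\frac\beta H+2c\Big)\sum_in_i+\frac{\lambda^2}4\sum_ip_i.\tag{12}$$

*Part (a).* Choose the deterministic sets

$$G_t=\big\{s:\ \mathbb E\big[(d_t^{\pi^{\rm E}}-d_t^{\bar\pi})(s,\pi_t^{\rm E}(s))\big]>0\big\}.$$

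For every reward, the expected gap is at most $m^{-1}\mathbb E\sum_{i,t}\Delta_i(t,G_t)$. By Lemma 4, Lemma 2 and (5), the right side of (12) has expectation at most

$$6\Gamma+\beta S+2cSH+\lambda^2N/4\le9\Gamma.$$

Using (8), the expected gap is therefore at most

$$\frac{9\Gamma H}{\beta m}\le\frac{22.5\,H\sqrt{N\Gamma}}m\le\frac{45\,H\sqrt{NS(1+H\eta^2)}}m.$$

It is also at most $H$, which proves (a).

*Part (b).* By Lemma 4, $\exp\big(\theta\sum_i(b_i/2-Y_i)\big)$ has expectation at most 1 for each of the $H2^S$ pairs $(t,G)$. Hence, with probability at least $1-\delta/3$,

$$\sum_ib_i(t,G)\le2\sum_iY_i(t,G)+2(S+\ell)/\theta\qquad\text{for all }t,G.$$

Intersect this event with (7), and take $G_t$ to be the maximizers in (9). Lemma 2 holds for every realization, so it applies to these data-dependent sets. The right side of (12) is then at most

$$6\Gamma+4S\ell/\theta+4\beta S\ell+8cSH\ell+\lambda^2N\ell\le C\,\Gamma\ell\log(2mH).$$

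Multiplying by $H/(\beta m)$ and using $\operatorname{Gap}\le H$ proves (b). ∎

## B Proof of Results in Section 3.3

We prove Theorem 2. The construction takes many copies of the four-state MDP of Rajaraman et al. [2021], and adds hidden perturbations of the transitions.

We may assume $m\ge S$. Indeed, an algorithm can discard demonstrations, and $\varepsilon_\star=H$ for all $m\le S$.

**The family.** There are $B=\lfloor S/4\rfloor\ge S/8$ blocks. Block $b$ has an ordinary state $o_b$, a rare state $u_b$, and absorbing states $y_b^+$ and $y_b^-$. Any remaining states are absorbing and unreachable. The actions are $\pm1$, and any further actions duplicate $+1$.

Let $p=B/(2m)$. To *restart* in block $b$ means to move to $u_b$ with probability $p$ and to $o_b$ otherwise. The initial state is a restart in a uniformly chosen block.

The family has parameters $1\le T\le H/2$, $q\in(0,1]$ and $\gamma_{h,b}\in[-1,1]$. At $u_b$ and step $h\le T$, action $a$ leads to $y_b^\pm$ with probability $q(1\pm a\gamma_{h,b})/2$, and to a restart with probability $1-q$. Every other transition from $o_b$ or $u_b$ is a restart.

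The expert plays $\sigma_{h,b}$ at $(h,u_b)$ for $h\le T$, and plays $+1$ elsewhere. The signs $\sigma_{h,b}$ are independent and uniform. It suffices to prove each bound on average over them.

**Common facts.** Both of our parameter choices satisfy $Tpq\le1/2$. Under every policy, the probability of being at $u_b$ at step $h\le T$ is then

$$\alpha_h=\frac{(1-pq)^{h-1}}{2m}\in\Big[\frac1{4m},\frac1{2m}\Big].$$

By a union bound, each pair $(h,u_b)$ is absent from the data with probability at least $1/2$. In both cases below, neither the simulator nor the likelihood of the data depends on the signs at absent pairs. Given the data and the algorithm's randomness, those signs remain independent and uniform.

Let $\bar a_{h,b}\in[-1,1]$ be the mean action of the output policy $\pi$, conditional on being at $(h,u_b)$. Histories that reach this pair contain no absorption, so their law under $\pi$ does not depend on $\gamma$. Thus $\bar a_{h,b}$ is a function of $\pi$ alone. For $t>T$, the state probabilities satisfy

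$$d_t^{\pi^{\rm E}}(y_b^+)-d_t^\pi(y_b^+)=\frac q2\sum_{h\le T}\alpha_h\gamma_{h,b}(\sigma_{h,b}-\bar a_{h,b}).\tag{13}$$

The difference at $y_b^-$ is the negative of (13).

**Part (a).** Take

$$T=\lfloor H/2\rfloor,\qquad q=\frac N{SH},\qquad\zeta=\min\{1,\eta/\sqrt q\},\qquad\gamma_{h,b}=\zeta\sigma_{h,b}.$$

Then $T\ge H/3$ and $Tpq\le1/16$. The simulator is the member of the family with $\gamma=0$. Bounding KL by $\chi^2$, its one-step error is at most $q\zeta^2\le\eta^2$.

The reward is 1 at the states $y_b^+$ in the steps after $T$, and 0 otherwise. Neither it nor $\rho$ depends on the signs. By (13),

$$V_r^{\pi^{\rm E}}-V_r^\pi=(H-T)\frac{q\zeta}2\sum_{b}\sum_{h\le T}\alpha_h(1-\sigma_{h,b}\bar a_{h,b}).$$

Every term is nonnegative, so the expert is optimal. At an absent pair, the last factor has conditional mean 1. The expected gap is therefore at least

$$\frac H2\cdot\frac{q\zeta}2\cdot\frac{BT}{8m}\ge\frac H{768}\cdot\frac{\zeta N}m=\frac H{768}\min\Big\{1,\frac{\eta\sqrt{NSH}}m\Big\}.$$

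The equality follows by checking the cases $N=m$ and $N=SH$, using $\eta\le1$. When $\eta^2\ge1/H$, we have $H\eta^2\ge(1+H\eta^2)/2$. This proves (a).

**Part (b).** For $\eta^2\ge1/H$, part (a) suffices. For $\eta^2<1/H$, we have $\varepsilon_\star\le\sqrt2\,H\sqrt{NS}/m$. In this case, give the learner an exact simulator and take

$$\gamma_{h,b}=1,\qquad q=1,\qquad T=\min\{\lfloor H/2\rfloor,\lfloor m/S\rfloor\}.$$

Then $T\ge N/(3S)$ and $Tpq\le1/8$.

Let $M_b$ be the number of absent pairs $(h,u_b)$ with $h\le T$. Condition on the data and the algorithm's randomness. Then (13) is a constant plus a sum $W$ of $M_b$ independent signs, with coefficients at least $1/(8m)$.

Adding a constant to a symmetric variable cannot decrease its mean absolute value. Also, $\mathbb EW^4\le3(\mathbb EW^2)^2$, so Hölder's inequality gives $\mathbb E|W|\ge\sqrt{\mathbb EW^2/3}$. The conditional mean absolute value of (13) is thus at least $\sqrt{M_b/3}/(8m)$.

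Since $M_b\le T$, we have $\mathbb E\sqrt{M_b}\ge\mathbb EM_b/\sqrt T\ge\sqrt T/2$. At each step $t>T$, the total variation distance is at least the sum over $b$ of the absolute values of (13). Hence

$$\mathbb E\operatorname{Gap}(\pi)\ge\frac H2\cdot\frac{B\sqrt T}{16\sqrt3\,m}\ge\frac{H\sqrt{NS}}{768\,m}.$$

This proves (b). ∎

## C Proof of Results in Section 4

### C.1 Proof of Corollary 1

Define $P^\circ$ using the accurate simulator. Let $j\ge0$ be the least integer with $2^j\ge\max\{2H\eta^2,(\log M)/S\}$.

The new initial weights are at least $1/M$ times those built from the accurate simulator alone. The bound in Lemma 2 therefore increases by at most $\log M\le\Gamma$. The remaining steps of Appendix A are unchanged, apart from constants. ∎

### C.2 Proof of Corollary 2

The lower bound follows from Theorem 2, because $D^2\le\mathrm{KL}$.

For the upper bound, we use the following inequality [Yang and Barron, 1998, Lemma 4]: if $p(s)\le\kappa\,p'(s)$ for all $s$, then $\mathrm{KL}(p\|p')\le(2+\log\kappa)D^2(p,p')$.

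Run Algorithm 1 with the smoothed simulator

$$\widehat P'=(1-1/H)\widehat P+(1/H)\,\mathrm{Unif}(\mathcal S).$$

For every $(h,s,a)$, the ratio $P/\widehat P'$ is at most $SH$, and convexity gives $D^2(P,\widehat P')\le\eta^2+2/H$. The one-step KL error of $\widehat P'$ is therefore at most

$$(2+\log(SH))(\eta^2+2/H),$$

and Theorem 1 gives the claimed rate. The statement on total variation follows from $D^2\le2\,\mathrm{TV}$.

Finally, let $\widehat P$ be the empirical model built from $n$ samples of each $(h,s,a)$. The method of types [Cover and Thomas, 2006, Theorem 11.2.1] gives, for each $(h,s,a)$,

$$\Pr\big(\mathrm{KL}(\widehat P_h(\cdot|s,a)\,\|\,P_h(\cdot|s,a))>1/H\big)\le(n+1)^Se^{-n/H}.$$

With $n=\widetilde O(SH)$, a union bound shows that all squared Hellinger errors are at most $1/H$ with probability at least $1-1/(2m)$. The failure event adds at most $H/(2m)\le\varepsilon_\star$ to the expected gap. The total number of samples is at most $nSAH=\widetilde O(S^2AH^2)$. ∎
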